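\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}

\title{How to Move a Cutoff: A Characterization of Counterfactual Running Variables in the Regression Discontinuity Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units can distort their running variable, evaluating a threshold policy at a new cutoff requires a rule for moving the distortion along with the cutoff. \citet{liao} translates it. We ask which other rules are possible. Translation is exactly identified, is closed under pooling of populations, preserves stochastic dominance, and preserves universal take-up. However, unless the undistorted running variable is a random walk, it predicts distortion at the new cutoff from data that show none at the old one. We prove that exactly one rule has the four properties and also passes this placebo check. It matches units on their no-policy probability of missing the cutoff and transports conditional ranks. With several running variables, such a rule exists if and only if their no-policy conditional copula does not depend on the baseline. For one running variable, we construct a $\sqrt n$-consistent, asymptotically normal estimator of the implied counterfactual policy effect that allows the density to jump at the cutoff.
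\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) remains informative when units try to influence their running variable, or score, provided that their control is imprecise \citep{lee}. It delivers the effect of treatment at the cutoff in force. A policy maker who contemplates another cutoff needs more, because the units' efforts will follow the cutoff to its new location. \citet{liao} makes this problem tractable with a two-period panel and a group that never faces the policy. The key assumption is \emph{translation invariance}: if the cutoff rises by $\Delta$, a unit with baseline score $x$ behaves as a unit with baseline $x-\Delta$ does now, and its score is $\Delta$ higher.

This assumption has three drawbacks. First, it fails a placebo check. If scores revert to the mean and nobody responds to the policy, it still predicts that scores change when the cutoff moves. Mean reversion is a prominent feature of test scores \citep{chay}, and Section~\ref{sec:example} shows that the error can reverse the sign of the policy effect. Second, the prediction depends on the scale: translating population and translating log population give different answers. Third, data from one cutoff cannot distinguish translation from the many other rules one could write down, so the choice looks arbitrary. We therefore ask: \emph{which rules for moving a cutoff keep the structural properties of translation and also pass the placebo check?}

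There is exactly one (Theorem~\ref{thm:one}). Call a unit's probability of missing the cutoff, in the absence of the policy, its \emph{risk}. The rule assigns to each unit a donor whose risk at the old cutoff equals the unit's risk at the new one. It then carries over the donor's distribution of scores, with each score expressed as a rank in the no-policy distribution. We call this \emph{rank transport}. We do not assume that a rule works through donors, that it is continuous, or that it is free of the scale. The donor structure and scale invariance are conclusions.

The new rule also covers the cases in which translation is well founded. Suppose behavior is translation invariant on some scale, and a cutoff far out of reach has no effect. Then rank transport gives the correct counterfactual without knowledge of that scale (Proposition~\ref{prop:nest}).

The answer changes when eligibility depends on several scores. A rule with the same properties then exists if and only if the no-policy copula of the scores, given the baseline, is the same at every baseline (Theorem~\ref{thm:many}). This can be checked in the control group. When it fails, every extrapolation method must give up one of the properties.

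Finally, we estimate the counterfactual total effect on the treated. The donors must be found by inverting estimated conditional distributions, but a kernel plug-in estimator still converges at the $\sqrt n$ rate (Theorem~\ref{thm:clt}). The density of the distorted score may jump at the cutoff.

\paragraph{Literature}
The design and the policy effect are those of \citet{liao}. \citet{dong}, \citet{angrist}, \citet{bertanha} and \citet{cattaneo} extrapolate RDD effects without modeling a response of the score to the cutoff. \citet{imai} allow such a response. They observe two randomized thresholds and restrict each unit's rank across the two regimes in order to separate incentive effects from treatment effects. In our problem the score distribution at the second threshold is unobserved, and we place no restriction on how an individual's scores under different thresholds are coupled.

The ingredients of our rule are familiar. Quantile--quantile transport underlies the changes-in-changes method of \citet{athey}, and the risk is a prognostic score in the spirit of \citet{hansen}. \citet{roth} study sensitivity to scale for parallel trends, and \citet{dance} study the mutual coherence of counterfactual transports. Our proof is in the tradition of recovering a space from the order structure of its functions \citep{kaplansky}; \citet{molnar} studies affine automorphisms of spaces of distribution functions. We work with conditional distributions, where the main task is to show that a matching of baselines must exist and to determine it. To our knowledge, the rule, its characterization and the multivariate existence criterion are new.

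\section{Econometric Framework}\label{sec:model}

Unit $i$ has outcomes $Y_{it}$ and scores $R_{it}$ in periods $t=0,1$. We write $X_i=R_{i0}$ for the baseline score. Units with $Z_i=0$ never face the policy and reveal the undistorted score $R^0_{i1}$. Units with $Z_i=1$ face it in period 1. Under cutoff $c$ their score is $R^1_{i1}(c)$, and they are treated if $R^1_{i1}(c)\ge c$. Scores and cutoffs lie in $\R^d$, ordered coordinatewise. The leading case is $d=1$.

A \emph{kernel} $K(x,\cdot)$ is a conditional distribution of the period-1 score given the baseline $x$. We identify kernels that agree for Lebesgue-almost every $x$. We write $K\preceq K'$ if, for almost every $x$, each bounded increasing Borel function has a weakly larger mean under $K'(x,\cdot)$ than under $K(x,\cdot)$. We say that $K$ \emph{passes test $j$ at $c$} if $K(x,\{r:r_j\ge c_j\})=1$ for almost every $x$.

\begin{assumption}[No-policy dynamics]\label{ass:zero}
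In both groups, $X_i$ has a positive density on $\R^d$ and $R^0_{i1}$ given $X_i$ has the same kernel $K^0$. Each $K^0(x,\cdot)$ has a continuous density and depends weakly continuously on $x$. Its marginal distribution functions $F_j(r_j\mid x)$ are continuously differentiable, with positive derivative in $r_j$. Put
\[
F_x(r)=\big(F_j(r_j\mid x)\big)_{j\le d},\qquad q_c(x)=F_x(c).
\]
For each $c$, the risk $q_c$ is a diffeomorphism of $\R^d$ onto $(0,1)^d$.
\end{assumption}

For $d=1$, the last condition holds if the risk falls from one to zero with negative slope as the baseline rises. Unlike \citet{liao}, we use the control group's score transitions. They tell us what ``no response'' looks like.

Let $\cK$ be any one of three classes: all kernels, all kernels with conditional densities, or all kernels with conditional densities continuous in the score. The first class allows exact bunching, and the last rules out any density jump. A \emph{profile} is a family $(K_c)_{c\in\R^d}$ in $\cK$, where $K_c$ is the kernel of $R^1_{i1}(c)$. A \emph{model} $\cM$ is a set of profiles, that is, an identifying assumption. For example, the translation model consists of the profiles with
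\begin{equation}\label{eq:translation}
K_{c+\Delta}(x+\Delta,B+\Delta)=K_c(x,B)
\end{equation}
for all $c$ and $\Delta$, almost every $x$ and all Borel sets $B$. We consider five properties of a model.
\begin{itemize}
\item[(M1)] \emph{Exact identification.} For every cutoff $c$ and every $K\in\cK$, exactly one profile in $\cM$ has $K_c=K$.
\item[(M2)] \emph{Pooling.} The set $\cM$ is convex.
\item[(M3)] \emph{Dominance.} If two profiles in $\cM$ satisfy $K_c\preceq K'_c$ at one cutoff, they do so at every cutoff.
\item[(M4)] \emph{Universal take-up.} For each profile in $\cM$ and each $j$, if $K_c$ passes test $j$ at $c$ for one cutoff $c$, this holds for every cutoff.
\item[(M5)] \emph{Placebo.} The no-response profile $K_c\equiv K^0$ belongs to $\cM$.
\end{itemize}
Property (M1) says that, whichever cutoff is in force, the model determines the counterfactual and does not restrict the observed distortion. Property (M2) says that if the model holds in two populations with the same no-policy distribution, it holds in their mixture. Under (M3), a population that responds more at every baseline continues to do so when the cutoff moves. Under (M4), a population that passes from every baseline, however low, continues to pass. It is immediate from \eqref{eq:translation} that the translation model has (M1)--(M4).

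\subsection{Identification Strategy}

\paragraph{Identifying the counterfactual running variable}
For an old cutoff $c$ and a new cutoff $c'$, define the donor baseline $s(x)$ and the donor score $t(x,r)$ by
\begin{equation}\label{eq:donor}
q_c(s(x))=q_{c'}(x),\qquad F_{s(x)}(t(x,r))=F_x(r).
\end{equation}
Both maps are identified from the control group, and $t(x,c')=c$. The \emph{rank transport model} $\cM^*$ consists of the profiles that satisfy
\begin{equation}\label{eq:rank}
K_{c'}\big(x,\{y:y\le r\}\big)=K_c\big(s(x),\{y:y\le t(x,r)\}\big)
\end{equation}
for all $c,c'$, almost every $x$ and all $r$. Equivalently, the distribution of the rank $F_{X_i}(R^1_{i1}(c))$ given the risk $q_c(X_i)$ does not depend on $c$.

\begin{thm}\label{thm:one}
Let $d=1$ and let Assumption~\ref{ass:zero} hold. For each of the three classes $\cK$, a model satisfies {\rm(M1)--(M5)} if and only if it equals $\cM^*$.
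\end{thm}

The proof compares two cutoffs at a time. The theorem therefore also holds when profiles are indexed only by the actual cutoff and one proposed alternative.

The theorem selects an identifying assumption; it cannot show that the assumption is true. By (M1), testing it takes a second cutoff. Two simple forms of behavior do satisfy it for every scalar $K^0$ in Assumption~\ref{ass:zero}. Write $q=q_c(x)$.
\begin{itemize}
\item \emph{Retakes.} A unit draws independently from $K^0(x,\cdot)$ until it passes or has used $M$ attempts, and reports its last score. Its rank has density $q^{M-1}$ below $q$ and $(1-q^M)/(1-q)$ above $q$.
\item \emph{Costly distortion.} A unit chooses a score distribution $G$ to maximize $\beta\,G([c,\infty))-\mathrm{KL}(G\,\|\,K^0(x,\cdot))$, a cost of the kind used by \citet{hebert}. Its rank has density $e^{\beta\one(u\ge q)}/\{q+(1-q)e^\beta\}$.
\end{itemize}
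Both densities depend on $(x,c)$ only through $q$. This remains true if $M$ or $\beta$ varies across units independently of $X_i$.

\begin{prop}\label{prop:nest}
Let $d=1$ and let Assumption~\ref{ass:zero} hold.
\begin{enumerate}
\item[(i)] The translation model satisfies {\rm(M5)} if and only if $R^0_{i1}-X_i$ is independent of $X_i$. In that case it equals $\cM^*$.
\item[(ii)] Membership in $\cM^*$ is unchanged if the baseline is relabeled by an increasing diffeomorphism of $\R$, and the period-1 score and the cutoff by another.
\item[(iii)] Suppose a profile satisfies \eqref{eq:translation} after one such relabeling is applied to both scores and the cutoff. Suppose also that distant cutoffs have no effect, in the sense that
\[
\iint\varphi(x,r)\,K_c(x,dr)\,dx\longrightarrow\iint\varphi(x,r)\,K^0(x,dr)\,dx\qquad(c\to\infty)
\]
for all continuous, compactly supported $\varphi$. Then the profile belongs to $\cM^*$.
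\end{enumerate}
\end{prop}

None of the five properties is redundant.

\begin{prop}\label{prop:indep}
Let $d=1$, let Assumption~\ref{ass:zero} hold, and let $\cK$ contain all kernels. Any four of {\rm(M1)--(M5)} are satisfied by some model other than $\cM^*$.
\end{prop}

\paragraph{Identifying several running variables}
Suppose eligibility requires passing $d\ge2$ tests. Formula \eqref{eq:rank} still defines a model with (M1)--(M4). However, it gives each unit its donor's dependence between scores, and this can violate the placebo property. One might hope that another multivariate transport would repair the defect. The next theorem shows that none can.

\begin{thm}\label{thm:many}
Let $d\ge2$ and let Assumption~\ref{ass:zero} hold. For each of the three classes $\cK$, a model satisfying {\rm(M1)--(M5)} exists if and only if the copula of $K^0(x,\cdot)$ does not depend on $x$. When such a model exists, it is $\cM^*$.
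\end{thm}

This condition is known in the copula literature as the simplifying assumption \citep{haff}. It fails, for instance, if $R^0_{i1}-X_i$ is conditionally bivariate normal with standard margins and a correlation that is a nonconstant continuous function of $X_i$. Each score is then a random walk on its own, yet no model for the pair has all five properties.

\paragraph{Identifying the counterfactual treatment effect}
From now on $d=1$, the cutoff in force is $c$, and the proposed cutoff is $c'>c$. Let $Y^1_{i1}(r)$ and $Y^0_{i1}(r)$ be the treated and untreated outcomes at score $r$. Define the observable regressions
\begin{gather*}
m_1(r)=E[Y_{i1}\mid R_{i1}=r,Z_i=1],\qquad m_0(x)=E[Y_{i0}\mid X_i=x,Z_i=1],\\
g(x)=E[Y_{i1}-Y_{i0}\mid X_i=x,Z_i=0].
\end{gather*}
Write $R'_i=R^1_{i1}(c')$ and $\tau(x,r)=m_1(r)-m_0(x)-g(x)$.

\begin{assumption}[Outcomes]\label{ass:outcome}
The outcomes are integrable, and in the group $Z_i=1$:
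\begin{enumerate}
\item[(i)] $E[Y^0_{i1}(R^0_{i1})-Y_{i0}\mid X_i]=g(X_i)$;
\item[(ii)] $E[Y^1_{i1}(R'_i)\mid X_i,R'_i]=m_1(R'_i)$ on $\{R'_i\ge c'\}$;
\item[(iii)] $E[Y^0_{i1}(R^0_{i1})\mid X_i,R'_i]=E[Y^0_{i1}(R^0_{i1})\mid X_i]$.
\end{enumerate}
\end{assumption}

Part (i) is Liao's conditional parallel trend. Parts (ii) and (iii) are the equalities used in the proof of Theorem~1 of \citet{liao}, except that (ii) also conditions on $X_i$ so that we may weight by the baseline. We assume (iii) directly, because the exogeneity assumption in that paper also conditions on $R^0_{i1}$ and does not imply it. These are substantive restrictions on selection. They play no role in Theorems~\ref{thm:one} and~\ref{thm:many}.

For a bounded weight $\omega\ge0$ that makes the denominator positive, the total effect on the treated is
\[
ATT_\omega=\frac{E\big[\omega(X_i,R'_i)\{Y^1_{i1}(R'_i)-Y^0_{i1}(R^0_{i1})\}\one(R'_i\ge c')\mid Z_i=1\big]}{E[\omega(X_i,R'_i)\one(R'_i\ge c')\mid Z_i=1]}.
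\]
Call the denominator $D_\omega$. The choice $\omega\equiv1$ gives Liao's parameter. Let $p_z$ be the density of $X_i$ in group $z$, and let $S_z(y\mid x)=\Pr(R_{i1}\ge y\mid X_i=x,Z_i=z)$.

\begin{prop}\label{prop:att}
Let Assumptions~\ref{ass:zero} and~\ref{ass:outcome} hold, and let the true profile belong to a model with {\rm(M1)--(M5)}. Then $K_{c'}$ is identified by its survival function
\begin{equation}\label{eq:Scf}
S^{cf}(r\mid x)=S_1\big(t(x,r)\mid s(x)\big),
\end{equation}
and
\begin{equation}\label{eq:att}
ATT_\omega=\frac{\int p_1(x)\int_{[c',\infty)}\omega(x,r)\tau(x,r)\,K_{c'}(x,dr)\,dx}{\int p_1(x)\int_{[c',\infty)}\omega(x,r)\,K_{c'}(x,dr)\,dx}.
\end{equation}
\end{prop}

\section{Estimation and Asymptotic Properties}\label{sec:est}

To stay away from the tails, we take $\omega$ continuously differentiable and zero outside $I\times(-\infty,\bar r]$, where $I$ is a compact interval and $\bar r>c'$. Fix a compact interval $\cI$ whose interior contains $I\cup s(I)$. Fix also a number $\bar y>\bar r$ that exceeds $t(x,r)$ on $I\times[c',\bar r]$.

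\paragraph{Estimating the observable components}
Let $L$ be a smoothing kernel, $L_h(u)=L(u/h)/h$, and let $n_z$ be the size of group $z$. Set
\[
\hat p_z(x)=\frac1{n_z}\sum_{i:Z_i=z}L_h(X_i-x),\qquad
\hat S_z(y\mid x)=\frac{\sum_{i:Z_i=z}L_h(X_i-x)\one(R_{i1}\ge y)}{\sum_{i:Z_i=z}L_h(X_i-x)}.
\]
Let $\hat m_1,\hat m_0,\hat g$ be the Nadaraya--Watson estimators with the same $L$ and $h$, and put $\hat\tau=\hat m_1-\hat m_0-\hat g$. Since $\hat m_1$ is used only on $[c',\bar r]$ and $c'>c$, it needs no boundary correction.

\paragraph{Estimating the donors}
The sample version of \eqref{eq:donor} is
\[
\hat s(x)=\arg\min_{v\in\cI}\big|\hat S_0(c\mid v)-\hat S_0(c'\mid x)\big|,\qquad
\hat t(x,r)=\arg\min_{y\in\mathcal Y_n}\big|\hat S_0(y\mid\hat s(x))-\hat S_0(r\mid x)\big|.
\]
Here $\mathcal Y_n$ consists of $c$, $\bar y$ and the period-1 control scores between them, and we take the smallest minimizers. Then $\hat S^{cf}(r\mid x)=\hat S_1(\hat t(x,r)\mid\hat s(x))$.

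\paragraph{Estimating the total policy effect}
Define the trilinear form
\[
\Lambda(w,S,p)=\int_I p(x)\Big\{w(x,c')S(c'\mid x)+\int_{c'}^{\bar r}\partial_rw(x,r)\,S(r\mid x)\,dr\Big\}dx .
\]
When $m_1$ is continuously differentiable, integration by parts turns \eqref{eq:att} into the ratio of $\Lambda(\omega\tau,S^{cf},p_1)$ to $\Lambda(\omega,S^{cf},p_1)$. This suggests an estimator that involves no conditional density:
\[
\widehat{ATT}_\omega=\frac{\Lambda(\omega\hat\tau,\hat S^{cf},\hat p_1)}{\Lambda(\omega,\hat S^{cf},\hat p_1)}.
\]

\subsection{Asymptotic Properties}

\begin{assumption}[Sampling]\label{ass:sample}
The two groups are independent i.i.d.\ samples with bounded outcomes. With $n=n_0+n_1$, we have $n_1/n\to\alpha\in(0,1)$.
\end{assumption}

\begin{assumption}[Smoothing]\label{ass:kernel}
The function $L$ is twice continuously differentiable and supported in $[-1,1]$, with $\int L=1$ and $\int uL(u)\,du=\int u^2L(u)\,du=0$. The bandwidth satisfies $h\asymp n^{-1/5}$.
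\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
The functions $p_0,p_1,m_0,g$ are $C^3$, and $p_0,p_1>0$. On $(c,\infty)$, the regression $m_1$ and the density $f_1$ of $R_{i1}$ given $Z_i=1$ are $C^3$, and $f_1>0$. The functions $S_0,S_1$ are $C^3$ on $[c,\infty)\times\R$, with one-sided derivatives at $y=c$.
\end{assumption}

Assumption~\ref{ass:smooth} places no restriction on the shape of the distorted distribution below $c$, and it allows a density jump at $c$. It excludes an atom at $c$.

The influence function needs some notation. With $s=s(x)$ and $t=t(x,r)$, let
\[
\ell(x,r)=\frac{\partial_yS_1(t\mid s)}{\partial_yS_0(t\mid s)},\qquad
\gamma(x,r)=\frac{\partial_xS_1(t\mid s)-\ell(x,r)\,\partial_xS_0(t\mid s)}{\partial_xS_0(c\mid s)},
\]
where $\partial_y$ and $\partial_x$ differentiate the first and second arguments. Put $w=\omega\cdot(\tau-ATT_\omega)$ and $f^{cf}=-\partial_rS^{cf}$, and define
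\begin{gather*}
\mu_x(dr)=w(x,c')\,\delta_{c'}(dr)+\one(r>c')\,\partial_rw(x,r)\,dr,\\
B(x)=\int S^{cf}(r\mid x)\,\mu_x(dr),\qquad \Gamma(x)=\int\gamma(x,r)\,\mu_x(dr),\\
A_0(x)=\int_{c'}^{\infty}\omega(x,r)f^{cf}(r\mid x)\,dr,\qquad
A_1(r)=\one(r\ge c')\int\omega(x,r)f^{cf}(r\mid x)p_1(x)\,dx.
\end{gather*}
Finally, let $\zeta_i(y)=\one(R_{i1}\ge y)-S_{Z_i}(y\mid X_i)$. Let $X_i^*=s^{-1}(X_i)$ be the baseline for which unit $i$ is a donor, and let $p^*$ be the density of $s(X_i)$ in group 1.

\begin{thm}\label{thm:clt}
Under the conditions of Proposition~\ref{prop:att} and Assumptions~\ref{ass:sample}--\ref{ass:smooth},
\[
\widehat{ATT}_\omega-ATT_\omega=\frac1{D_\omega}\Big\{\frac1{n_1}\sum_{i:Z_i=1}\psi_{1i}+\frac1{n_0}\sum_{i:Z_i=0}\psi_{0i}\Big\}+o_p(n^{-1/2}),
\]
where
\begin{align*}
\psi_{1i}={}&B(X_i)+\frac{p^*(X_i)}{p_1(X_i)}\int\zeta_i\big(t(X^*_i,r)\big)\,\mu_{X_i^*}(dr)\\
&+\frac{A_1(R_{i1})}{f_1(R_{i1})}\{Y_{i1}-m_1(R_{i1})\}-A_0(X_i)\{Y_{i0}-m_0(X_i)\},\\[1ex]
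\psi_{0i}={}&\frac{p_1(X_i)}{p_0(X_i)}\Big[\int\ell(X_i,r)\zeta_i(r)\,\mu_{X_i}(dr)+\Gamma(X_i)\zeta_i(c')-A_0(X_i)\{Y_{i1}-Y_{i0}-g(X_i)\}\Big]\\
&-\frac{p^*(X_i)}{p_0(X_i)}\Big[\int\ell(X^*_i,r)\zeta_i\big(t(X^*_i,r)\big)\,\mu_{X^*_i}(dr)+\Gamma(X^*_i)\zeta_i(c)\Big],
\end{align*}
and $A_1/f_1$ is read as zero below $c'$. Consequently $\sqrt n(\widehat{ATT}_\omega-ATT_\omega)\Rightarrow\mathcal N(0,V)$, with
\[
V=D_\omega^{-2}\Big\{\frac{E[\psi_{1i}^2\mid Z_i=1]}{\alpha}+\frac{E[\psi_{0i}^2\mid Z_i=0]}{1-\alpha}\Big\}.
\]
\end{thm}

The terms of $\psi_{0i}$ that contain $\zeta_i$ are the price of learning the donors from the control group.

\subsection{Inference}

The batch method of \citet{ibragimov} avoids estimating the derivatives in $V$.

\begin{prop}\label{prop:ci}
Let the conditions of Theorem~\ref{thm:clt} hold with $V>0$, and fix $G\ge2$. Split each group at random into $G$ parts whose sizes differ by at most one, and compute the estimator on each of the $G$ pairs of parts. Let $\bar A$ and $\hat\sigma$ be the sample mean and standard deviation of these estimates. Then $\sqrt G(\bar A-ATT_\omega)/\hat\sigma$ converges in distribution to Student's $t_{G-1}$.
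\end{prop}

\section{Analytical Illustration: Mean-Reverting Scores}\label{sec:example}

Let $R^0_{i1}=\rho X_i+\sqrt{1-\rho^2}\,\varepsilon_i$, where $X_i$ and $\varepsilon_i$ are independent standard normal variables and $0<\rho<1$. With $c'=c+\Delta$, equation \eqref{eq:donor} gives
\[
s(x)=x-\Delta/\rho,\qquad t(x,r)=r-\Delta .
\]
The donor lies $\Delta/\rho$ below the unit, whereas translation places it $\Delta$ below. Whatever the observed distortion, the take-up that translation predicts for a move of $\Delta$ is thus the take-up that rank transport predicts for a move of only $\rho\Delta$.

Now let $\rho=0.6$ and $c=0$, and suppose nobody responds to any cutoff. Let $Y_{i0}=Y^0_{i1}=X_i$ and $Y^1_{i1}=0.8$, so that Assumption~\ref{ass:outcome} holds, and take $\omega\equiv1$. Write $\lambda$ for the standard normal hazard rate. The true effect is $0.8-\rho\lambda(\Delta)$, and \eqref{eq:att} recovers it. The translation formula gives $0.8-\rho\lambda(\rho\Delta)$. Table~\ref{tab} evaluates these population quantities. At $\Delta=1$, translation overstates take-up by more than 70 percent and gets the sign of the effect wrong.

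\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Share treated}&\multicolumn{2}{c}{Effect on the treated}\\
$\Delta$&Truth and rank transport&Translation&Truth and rank transport&Translation\\
\midrule
0.5&0.309&0.382&$\phantom{-}0.115$&$\phantom{-}0.201$\\
1.0&0.159&0.274&$-0.115$&$\phantom{-}0.071$\\
1.5&0.067&0.184&$-0.363$&$-0.067$\\
\bottomrule
\end{tabular}
\caption{Closed-form counterfactuals when nobody responds to the cutoff.}\label{tab}
\end{table}

\appendix
\section{Proofs}

\subsection{Proofs of the Identification Results}

Let $\Omega=(0,1)^d$, and let $\cJ$ be the set of all kernels $J(q,du)$ from $\Omega$ to $\Omega$, modulo Lebesgue-null sets of $q$. Think of $q$ as the risk and $u$ as the rank. Say that $J$ \emph{passes $j$} if $J(q,\{u_j\ge q_j\})=1$ for almost every $q$. Relations between subsets of $\Omega$, or between functions on $\Omega$, are understood up to null sets.

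\begin{lem}[Rigidity]\label{lem:rigid}
Let $\Phi:\cJ\to\cJ$ be an affine bijection such that
\begin{enumerate}
\item[(a)] $J\preceq J'$ if and only if $\Phi J\preceq\Phi J'$;
\item[(b)] for each $j$, $J$ passes $j$ if and only if $\Phi J$ passes $j$;
\item[(c)] for some $C\in\cJ$, both $C(q,\cdot)$ and $\Phi C(q,\cdot)$ have uniform margins for almost every $q$.
\end{enumerate}
Then $\Phi$ is the identity.
\end{lem}

\begin{proof}
Let $\mathcal F$ be the lattice of measurable maps $a:\Omega\to\Omega$ under the coordinatewise order, and let $\delta_a$ be the kernel $q\mapsto\delta_{a(q)}$. Let $\mathcal B$ be the Borel subsets of $\Omega$ modulo null sets. For $A\in\mathcal B$, the \emph{splice} $[a,b]_A$ equals $b$ on $A$ and $a$ off $A$. Note that $\Phi^{-1}$ also satisfies the hypotheses.

\medskip\noindent\textbf{Step 1: Deterministic kernels.}
Each $\delta_a$ is an extreme point of $\cJ$, and there are no others. Indeed, if $J$ is not deterministic, some box $Q$ with rational corners has $0<J(q,Q)<1$ on a non-null set. Then $J$ is the average of the two distinct kernels
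\[
\big[1\pm\{\one_Q(u)-J(q,Q)\}\big]J(q,du).
\]
An affine bijection permutes the extreme points, so $\Phi\delta_a=\delta_{Ta}$ for a bijection $T$ of $\mathcal F$. By (a), $T$ is an order automorphism, and hence it preserves $\vee$ and $\wedge$. Write $T_ja$ for the $j$th coordinate of $Ta$.

Let $J\vee a$ be the kernel of $U\vee a(q)$ when $U\sim J(q,\cdot)$, and define $J\wedge a$ likewise. The kernel $J\vee a$ dominates $J$ and $\delta_a$. If $M$ also dominates both, then $M=M\vee a\succeq J\vee a$. So $J\vee a$ is their least upper bound, and similarly $J\wedge a$ is their greatest lower bound. By (a),
\begin{equation}\label{eq:trunc}
\Phi(J\vee a)=\Phi J\vee Ta,\qquad \Phi(J\wedge a)=\Phi J\wedge Ta .
\end{equation}

\medskip\noindent\textbf{Step 2: A matching of baselines exists.}
Call a pair $(a,b)$ \emph{strict} if $a_j<b_j$ and $T_ja<T_jb$ almost everywhere, for every $j$. Every $a$ belongs to a strict pair: take $b=\frac{1+a}2\vee T^{-1}\big(\frac{1+Ta}2\big)$. A strict pair remains strict if $a$ is lowered or $b$ is raised.

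Fix a strict pair. A function $e$ is a splice of $a$ and $b$ if and only if
\[
\tfrac12(\delta_e+\delta_{e'})=\tfrac12(\delta_a+\delta_b)\quad\text{for some }e'\in\mathcal F.
\]
Since $\Phi$ is an affine bijection, $T$ maps the splices of $(a,b)$ onto the splices of $(Ta,Tb)$. By strictness, each of these two families is order isomorphic to $\mathcal B$ through its index $A$. Hence there is an order automorphism $\pi_{a,b}$ of $\mathcal B$ with $T[a,b]_A=[Ta,Tb]_{\pi_{a,b}A}$.

If $a\le a'\le b'\le b$, then $[a',b']_A=([a,b]_A\vee a')\wedge b'$. Applying $T$ gives $T[a',b']_A=[Ta',Tb']_{\pi_{a,b}A}$. Any two ordered pairs lie inside a common strict pair. It follows that all the $\pi_{a,b}$ equal one automorphism $\pi$, and that
\begin{equation}\label{eq:splice}
T[a,b]_A=[Ta,Tb]_{\pi A}\qquad\text{whenever }a\le b.
\end{equation}

As an order automorphism of $\mathcal B$, $\pi$ preserves complements and countable unions and intersections. For measurable $f:\Omega\to[0,1]$, put $\pi f=\sup_v v\one_{\pi\{f\ge v\}}$, with the supremum over rational $v\in[0,1]$. Then $\{\pi f\ge v\}=\pi\{f\ge v\}$ for every $v$. Thus $\pi$ is also an order automorphism of the lattice of such functions, and it fixes the constants.

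\medskip\noindent\textbf{Step 3: The matching carries distribution functions.}
Define the function $H_J(a)$ on $\Omega$ by $H_J(a)(q)=J(q,\{u:u\le a(q)\})$. We claim that
\begin{equation}\label{eq:cdf}
H_{\Phi J}(Ta)=\pi H_J(a).
\end{equation}
Choose $b$ so that $(a,b)$ is strict, and let $N=(J\vee a)\wedge[a,b]_A$. The mass that $N(q,\cdot)$ puts on the point $a(q)$ is $H_J(a)(q)$ on $A$ and one off $A$. Therefore, for $v\in(0,1)$,
\[
A\subset\{H_J(a)\ge v\}\iff N=v\delta_a+(1-v)M\ \text{ for some }M\in\cJ .
\]
The right side holds if and only if $\Phi N=v\delta_{Ta}+(1-v)M'$ for some $M'\in\cJ$. By \eqref{eq:trunc} and \eqref{eq:splice}, $\Phi N=(\Phi J\vee Ta)\wedge[Ta,Tb]_{\pi A}$. So the condition is equivalent to $\pi A\subset\{H_{\Phi J}(Ta)\ge v\}$. Since $A$ and $v$ are arbitrary, \eqref{eq:cdf} follows.

\medskip\noindent\textbf{Step 4: The matching carries the passing sets.}
Given $a$, put $b(q)=a(q)\vee q$. Then $\delta_b$ passes $j$, and by (b) so does $\delta_{Tb}$. We have $A\subset\{a_j\ge q_j\}$ if and only if the kernel of $[a,b]_{A^c}$ passes $j$. By (b) and \eqref{eq:splice}, this holds if and only if $\pi A\subset\{T_ja\ge q_j\}$. Thus
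\begin{equation}\label{eq:pass}
\{T_ja\ge q_j\}=\pi\{a_j\ge q_j\}.
\end{equation}

\medskip\noindent\textbf{Step 5: Scores are transformed one at a time.}
We show that $a_j=b_j$ implies $T_ja=T_jb$. By comparing both functions with $a\wedge b$, we may assume $a\le b$. Form $a^-$ and $b^-$ from $a$ and $b$ by replacing the $j$th coordinate with $(a_j\wedge q_j)/2$. Form $a^+$ from $a$ by replacing it with $a_j\vee q_j$.

By \eqref{eq:pass}, $T_jb^-<q_j\le T_ja^+$ almost everywhere. Since $a^-=a^+\wedge b^-$, this gives $T_ja^-=T_jb^-$. Since $b=a\vee b^-$ and $a^-\le a$,
\[
T_jb=T_ja\vee T_jb^-=T_ja\vee T_ja^-=T_ja .
\]
Now if $b_j\le a_j$, then $(a\vee b)_j=a_j$, and so $T_jb\le T_ja$. The same holds for $T^{-1}$. Hence $T$ maps $\{b:b_j\le a_j\}$ onto $\{b:b_j\le T_ja\}$.

\medskip\noindent\textbf{Step 6: The placebo determines the matching.}
Because $C$ has uniform margins, $a_j$ is the least upper bound of $\{H_C(b):b_j\le a_j\}$. To see this, note that $H_C(b)\le b_j$, and then take $b_j=a_j$ and let the other coordinates increase to one. The same statement holds for $\Phi C$. By \eqref{eq:cdf} and Step 5,
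\[
\pi a_j=\sup_{b:\,b_j\le a_j}\pi H_C(b)=\sup_{b:\,b_j\le a_j}H_{\Phi C}(Tb)=T_ja .
\]
In particular, $T$ fixes the constant functions. Applying \eqref{eq:pass} to the constant $(v,\dots,v)$ gives $\pi\{q_j\le v\}=\{q_j\le v\}$ for all $j$ and $v$. The sets fixed by $\pi$ form a $\sigma$-algebra, so $\pi$ is the identity. By the last display, $T$ is the identity too. Finally, \eqref{eq:cdf} at rational constants $a$ shows that $\Phi J$ and $J$ have the same conditional distribution function.
\end{proof}

Lemma~\ref{lem:rigid} uses degenerate kernels. The next lemma shows that restricting the model to kernels with densities does not create additional rules.

\begin{lem}[Extension]\label{lem:extend}
Let $\cK$ be one of the three classes, and let $E$ be an affine order automorphism of $\cK$. Suppose that, for each $j$, $K$ passes test $j$ at $c$ if and only if $EK$ passes test $j$ at $c'$. Then $E$ extends to an affine order automorphism $\bar E$ of the set of all kernels, with the same property.
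\end{lem}

\begin{proof}
The stochastic order on $\R^d$ is a partial order that is closed under weak limits \citep{kamae}. A monotone sequence of laws lying between two fixed laws is tight, and any two of its limit points dominate each other. It therefore converges weakly, and its limit is its supremum or infimum. We apply these facts at almost every $x$.

Let $W$ be independent noise with a smooth density supported in $[0,1]^d$. For any kernel $K$, let $K_m^\pm$ be the kernel of $R\pm W/m$, where $R\sim K(x,\cdot)$. Then $K_m^\pm\in\cK$, $K^-_m\uparrow K$ and $K^+_m\downarrow K$. Put $\mathcal U(K)=\{N\in\cK:N\succeq K\}$. The approximation from above shows that
\begin{equation}\label{eq:upper}
K\preceq K'\iff\mathcal U(K)\supset\mathcal U(K').
\end{equation}

Take any sequence $M_m\uparrow K$ with $M_m\in\cK$. The sequence $EM_m$ increases and is bounded by $EK_1^+$. Call its limit $\bar EK$. For $N\in\cK$,
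\[
N\succeq\bar EK\iff N\succeq EM_m\text{ for all }m\iff E^{-1}N\succeq K .
\]
So $\mathcal U(\bar EK)=E\,\mathcal U(K)$. By \eqref{eq:upper}, $\bar EK$ does not depend on the sequence, $\bar E$ extends $E$, and $\bar E$ preserves order in both directions. The same identity shows that the extension of $E^{-1}$ is the inverse of $\bar E$. Mixing two approximating sequences shows that $\bar E$ is affine.

An order automorphism preserves infima, so $EK^+_m\downarrow\bar EK$. If $K$ passes test $j$ at $c$, then so does each $K_m^+$. Each $EK^+_m$ is then concentrated on the closed set $\{r_j\ge c'_j\}$, and so is the weak limit $\bar EK$. The converse follows by considering $E^{-1}$.
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:one} and \ref{thm:many}}
\begin{proof}
For a kernel $K$, let $\Psi_cK(q,\cdot)$ be the law of $F_x(R)$, where $x=q_c^{-1}(q)$ and $R\sim K(x,\cdot)$. The diffeomorphism $q_c$ preserves null sets in both directions, and each $F_x$ is an order isomorphism of $\R^d$ onto $\Omega$. Hence $\Psi_c$ is an affine order isomorphism from the set of all kernels onto $\cJ$. Moreover, $K$ passes test $j$ at $c$ if and only if $\Psi_cK$ passes $j$. Equation \eqref{eq:rank} says exactly that $\Psi_{c'}K_{c'}=\Psi_cK_c$.

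Each $t(x,\cdot)$ is a diffeomorphism, so $\Psi_{c'}^{-1}\Psi_c$ maps each of the three classes onto itself. It follows that $\cM^*$ satisfies (M1)--(M4). The law $\Psi_cK^0(q,\cdot)$ is the copula of $K^0(q_c^{-1}(q),\cdot)$. If the copula does not depend on $x$, which is automatic for $d=1$, then $\cM^*$ also satisfies (M5).

Conversely, let $\cM$ satisfy (M1)--(M5), and fix $c,c'$. By (M1) at both cutoffs, the map $E$ that sends $K_c$ to $K_{c'}$ along the profiles of $\cM$ is a bijection of $\cK$. By (M2)--(M4) it satisfies the hypotheses of Lemma~\ref{lem:extend}, and by (M5) it fixes $K^0$. Thus $\Phi=\Psi_{c'}\bar E\Psi_c^{-1}$ satisfies the hypotheses of Lemma~\ref{lem:rigid}, with $C=\Psi_cK^0$ and $\Phi C=\Psi_{c'}K^0$. So $\Phi$ is the identity. As $c$ and $c'$ are arbitrary, $\cM\subset\cM^*$. Both models satisfy (M1), so they are equal.

We have also shown that $\Psi_cK^0(q,\cdot)=\Psi_{c'}K^0(q,\cdot)$ for almost every $q$. By weak continuity this holds for every $q$. Given two baselines $x$ and $x'$, take $q=(\frac12,\dots,\frac12)$, $c=F_x^{-1}(q)$ and $c'=F_{x'}^{-1}(q)$. Then $q_c(x)=q_{c'}(x')=q$, so the copulas at $x$ and $x'$ coincide.
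\end{proof}

\subsubsection{Proof of Proposition \ref{prop:nest}}
\begin{proof}
(i) By continuity, the constant profile satisfies \eqref{eq:translation} if and only if $K^0(x+\Delta,\cdot+\Delta)=K^0(x,\cdot)$ for all $x$ and $\Delta$. This is the stated independence. In that case $F_x(r)$ is a function of $r-x$, so \eqref{eq:donor} gives $s(x)=x-\Delta$ and $t(x,r)=r-\Delta$. Then \eqref{eq:rank} reduces to \eqref{eq:translation}.

(ii) The rank and the risk, viewed as random variables, are unchanged by the relabelings.

(iii) The convergence hypothesis is preserved by relabeling, because the Jacobian can be absorbed into $\varphi$. By (ii) we may therefore assume \eqref{eq:translation} on the original scale. It gives
\[
\iint\varphi(x-\Delta,r-\Delta)\,K_{c+\Delta}(x,dr)\,dx=\iint\varphi(x,r)\,K_c(x,dr)\,dx .
\]
Letting $c\to\infty$ shows that the constant profile $K^0$ satisfies \eqref{eq:translation}. Now apply (i).
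\end{proof}

\subsubsection{Proof of Proposition \ref{prop:indep}}
\begin{proof}
The model that contains only the no-response profile has every property except (M1). The model of all profiles that are constant in $c$ has every property except (M4).

For the other cases, let $\Theta$ be a bijection of $\cJ$ other than the identity. For each $J\in\cJ$, form the profile with $\Psi_cK_c=J$ when $c\le0$ and $\Psi_cK_c=\Theta J$ when $c>0$. The resulting model satisfies (M1) and differs from $\cM^*$. Let $\chi_q(u)=u^2/q$ on $[0,q]$ and $\chi_q(u)=u$ on $[q,1]$.
\begin{itemize}
\item To omit (M2), let $\Theta$ replace the distribution function $G_q$ of $J(q,\cdot)$ by $\chi_q\circ G_q\circ\chi_q^{-1}$. This is an order automorphism that fixes the uniform law.
\item To omit (M3), let $\Theta$ push $J(q,\cdot)$ forward by the map that sends $u$ to $q-u$ on $(0,q)$ and is the identity on $[q,1)$. This is affine and fixes the uniform law.
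\item To omit (M5), let $\Theta$ push $J(q,\cdot)$ forward by $\chi_q$. This is an affine order automorphism.
\end{itemize}
In each case $J(q,(0,q))=0$ if and only if $\Theta J(q,(0,q))=0$, so (M4) holds.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:att}}
\begin{proof}
Theorem~\ref{thm:one} gives \eqref{eq:rank}. Since $t(x,\cdot)$ is continuous and strictly increasing, this is equivalent to \eqref{eq:Scf}. By Assumption~\ref{ass:outcome}, the mean of $Y^1_{i1}(R'_i)-Y^0_{i1}(R^0_{i1})$ given $(X_i,R_i')$ and $Z_i=1$ equals $\tau(X_i,R'_i)$ on $\{R'_i\ge c'\}$. Iterated expectations give \eqref{eq:att}.
\end{proof}

\subsection{Lemmas and Proofs for the Asymptotic Results}

We use the following form of Corollary 5.1 in \citet{cck}. Let $\mathcal H$ be a pointwise measurable class of functions bounded by $M$. Suppose it is of VC type: for some $A\ge e$ and $v\ge1$, its $L^2(Q)$ covering numbers at radius $\varepsilon M$ are at most $(A/\varepsilon)^v$, for all finitely supported $Q$ and all $0<\varepsilon\le1$. If $\sup_{\mathcal H}Pf^2\le\sigma^2\le M^2$, then
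\begin{equation}\label{eq:maximal}
E\sup_{f\in\mathcal H}|(\Pn-P)f|\lesssim\sigma\sqrt{\frac{v\log(AM/\sigma)}n}+\frac{Mv\log(AM/\sigma)}n .
\end{equation}
The translates and dilates of a function of bounded variation form a class of VC type, as do indicators of half-lines \citep{nolan}. Sums and products of bounded classes of VC type are again of VC type.

Put $\epsilon_n=n^{-2/5}\sqrt{\log n}$. Then $\epsilon_n=o(n^{-1/3})$, and each of $\epsilon_n^2/h$, $h^3$ and $1/(nh)$ is $o(n^{-1/2})$. The first lemma collects kernel calculations of the kind used by \citet{newey}. It covers all the Nadaraya--Watson estimators in Section~\ref{sec:est}.

\begin{lem}[Kernel smoothers]\label{lem:kernel}
Let Assumptions~\ref{ass:sample}--\ref{ass:smooth} hold, and fix one group, with law $P$ and empirical measure $\Pn$. Let the regressor $W$ have a positive $C^3$ density $p$ near a compact interval $\mathcal W$. Let $\mathcal G$ be either one bounded variable or the family $\{\one(R_{i1}\ge y):c\le y\le\bar y\}$ with $W=X_i$. Suppose the regressions $\bar\varphi(x)=E[\varphi\mid W=x]$, $\varphi\in\mathcal G$, are uniformly bounded in $C^3$ near $\mathcal W$. Let $e_\varphi(x)$ be the error of the Nadaraya--Watson estimator of $\bar\varphi(x)$. Then {\rm(a)--(c)} hold uniformly over $x\in\mathcal W$ and $\varphi\in\mathcal G$.
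\begin{enumerate}
\item[(a)] $\hat p(x)-p(x)=O_p(\epsilon_n)$, $e_\varphi(x)=O_p(\epsilon_n)$ and $e_\varphi'(x)=O_p(\epsilon_n/h)$.
\item[(b)] $e_\varphi(x)=p(x)^{-1}(\Pn-P)\big[L_h(W-x)\{\varphi-\bar\varphi(x)\}\big]+o_p(n^{-1/2})$.
\item[(c)] For the indicator family, the errors at thresholds $y$ and $y'$ differ by $o_p(n^{-1/2})$, uniformly over $|y-y'|\le n^{-1/3}$.
\item[(d)] Let $\nu$ be a finite measure. Let $a(x,r)$ be bounded, measurable and zero for $x\notin\mathcal W$, and let $\varphi_{x,r}\in\mathcal G$ be jointly measurable. Suppose that $\xi(x,r)=a(x,r)\{\varphi_{x,r}-\bar\varphi_{x,r}(x)\}/p(x)$ is continuous in $x$ at $x=W$, $P\otimes\nu$-almost everywhere. Then
\[
\iint a(x,r)\,e_{\varphi_{x,r}}(x)\,dx\,\nu(dr)=\Pn\int\xi(W,r)\,\nu(dr)+o_p(n^{-1/2}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The functions $L((W-x)/h)\varphi$ and $L'((W-x)/h)\varphi$, for $\varphi\in\mathcal G\cup\{1\}$, lie in fixed bounded classes of VC type and have second moments $O(h)$. By \eqref{eq:maximal}, $\Pn[L_h(W-x)\varphi]$ and its derivative in $x$ differ from their means by $O_p(\epsilon_n)$ and $O_p(\epsilon_n/h)$. By Taylor's formula and the moment conditions on $L$, those means differ from $p\bar\varphi$ and $(p\bar\varphi)'$ by $O(h^3)$ and $O(h^2)$. The quotient rule gives (a).

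Next, $e_\varphi(x)=\Pn[L_h(W-x)\{\varphi-\bar\varphi(x)\}]/\hat p(x)$. The numerator is $O_p(\epsilon_n)$ and has mean $O(h^3)$. Replacing $\hat p$ by $p$ costs $O_p(\epsilon_n^2)$. This proves (b).

For (c), take the difference of the leading terms in (b). The conditional density of $R_{i1}$ is bounded on $[c,\bar y]$, uniformly for baselines near $\mathcal W$. After multiplication by $h$, the differenced summands are therefore bounded and have second moments $O(hn^{-1/3})$. By \eqref{eq:maximal}, the difference is $O_p(n^{-1/6}\epsilon_n+\log n/(nh))=o_p(n^{-1/2})$.

For (d), part (b) and Fubini's theorem write the left side as $(\Pn-P)\eta_n+o_p(n^{-1/2})$, where $\eta_n=\iint L_h(W-x)\xi(x,r)\,dx\,\nu(dr)$. The variables $\eta_n$ are uniformly bounded and converge almost surely to $\eta=\int\xi(W,r)\,\nu(dr)$. Hence $P(\eta_n-\eta)^2\to0$, and Chebyshev's inequality gives $(\Pn-P)(\eta_n-\eta)=o_p(n^{-1/2})$. Finally, $P\eta=0$ by conditioning on $W$.
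\end{proof}

\begin{lem}[Linearization of the counterfactual distribution]\label{lem:linear}
Let the conditions of Theorem~\ref{thm:clt} hold. Write $e_z=\hat S_z-S_z$, $s=s(x)$ and $t=t(x,r)$. Uniformly over $(x,r)\in I\times[c',\bar r]$,
\begin{equation}\label{eq:linear}
\begin{split}
\hat S^{cf}(r\mid x)-S^{cf}(r\mid x)={}&e_1(t\mid s)+\ell(x,r)\{e_0(r\mid x)-e_0(t\mid s)\}\\
&+\gamma(x,r)\{e_0(c'\mid x)-e_0(c\mid s)\}+o_p(n^{-1/2}).
\end{split}
\end{equation}
In particular, the left side is uniformly $O_p(\epsilon_n)$.
\end{lem}

\begin{proof}
All orders below are uniform in $(x,r)$. On $[c,\bar y]\times\cI$, Lemma~\ref{lem:kernel}(a) and (c) give
\begin{equation}\label{eq:equi}
e_z(y'\mid v')-e_z(y\mid v)=o_p(n^{-1/2})\quad\text{whenever }|y'-y|+|v'-v|=O_p(\epsilon_n).
\end{equation}

\noindent\textbf{Step 1: The donor baseline.}
The derivative $\partial_xS_0(c\mid\cdot)$ is bounded away from zero on $\cI$, the set $s(I)$ is interior to $\cI$, and $\hat S_0(c\mid\cdot)$ is continuous. With probability tending to one, the intermediate value theorem therefore gives $\hat S_0(c\mid\hat s)=\hat S_0(c'\mid x)$ for all $x\in I$. Since $e_0=O_p(\epsilon_n)$, it follows that $\hat s-s=O_p(\epsilon_n)$. Taylor's formula and \eqref{eq:equi} yield
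\begin{equation}\label{eq:shat}
\partial_xS_0(c\mid s)(\hat s-s)=e_0(c'\mid x)-e_0(c\mid s)+o_p(n^{-1/2}).
\end{equation}

\noindent\textbf{Step 2: The donor score.}
Let $Q(y)=\hat S_0(y\mid\hat s)-\hat S_0(r\mid x)$. By the choice of $\bar y$, we have $Q(\bar y)<0$ for all $(x,r)$ with probability tending to one. The control scores are almost surely distinct, so consecutive values of $Q$ on $\mathcal Y_n$ differ by $O_p(1/(nh))$. If $Q(c)\ge0$, it follows that $|Q(\hat t)|=O_p(1/(nh))$.

Because $L$ takes negative values, $Q(c)=\hat S_0(c'\mid x)-\hat S_0(r\mid x)$ may instead be negative. In that case
\[
0\le S_0(c'\mid x)-S_0(r\mid x)<e_0(r\mid x)-e_0(c'\mid x).
\]
Since $-\partial_yS_0$ is bounded away from zero on $[c,\bar y]\times\cI$, this forces $r-c'=O_p(\epsilon_n)$. Then \eqref{eq:equi} gives $|Q(\hat t)|\le|Q(c)|\le e_0(r\mid x)-e_0(c'\mid x)=o_p(n^{-1/2})$.

In both cases $Q(\hat t)=o_p(n^{-1/2})$. The same lower bound on $-\partial_yS_0$ now gives $\hat t-t=O_p(\epsilon_n)$. Expanding $Q(\hat t)$ and using \eqref{eq:equi},
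\begin{equation}\label{eq:that}
\partial_yS_0(t\mid s)(\hat t-t)+\partial_xS_0(t\mid s)(\hat s-s)=e_0(r\mid x)-e_0(t\mid s)+o_p(n^{-1/2}).
\end{equation}

\noindent\textbf{Step 3: The composition.}
Both $t$ and $\hat t$ lie in $[c,\bar y]$, so a Taylor expansion of $S_1$ does not cross the cutoff. With \eqref{eq:equi} it gives
\[
\hat S_1(\hat t\mid\hat s)-S_1(t\mid s)=e_1(t\mid s)+\partial_yS_1(t\mid s)(\hat t-t)+\partial_xS_1(t\mid s)(\hat s-s)+o_p(n^{-1/2}).
\]
Substituting \eqref{eq:that} and then \eqref{eq:shat} proves \eqref{eq:linear}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:clt}}
\begin{proof}
Let $\hat w=\omega\cdot(\hat\tau-ATT_\omega)$ and $\hat D_\omega=\Lambda(\omega,\hat S^{cf},\hat p_1)$. Then
\[
\hat D_\omega\,(\widehat{ATT}_\omega-ATT_\omega)=\Lambda(\hat w,\hat S^{cf},\hat p_1),\qquad\Lambda(w,S^{cf},p_1)=0 .
\]
By Lemmas~\ref{lem:kernel} and~\ref{lem:linear}, the errors in $\hat S^{cf}$ and $\hat p_1$ are uniformly $O_p(\epsilon_n)$. Both $\hat w-w$ and its derivative in $r$ are uniformly $O_p(\epsilon_n/h)$. Hence $\hat D_\omega\to_pD_\omega$, and trilinearity gives
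\[
\begin{split}
\Lambda(\hat w,\hat S^{cf},\hat p_1)={}&\Lambda(w,S^{cf},\hat p_1-p_1)+\Lambda(\hat w-w,S^{cf},p_1)\\
&+\Lambda(w,\hat S^{cf}-S^{cf},p_1)+O_p(\epsilon_n^2/h).
\end{split}
\]

The first term is $\int B(\hat p_1-p_1)=(\Pn-P)\int B(x)L_h(X_i-x)\,dx+O(h^3)$, where $\Pn$ and $P$ refer to group 1. The function $B$ is continuous with compact support, and $PB=\Lambda(w,S^{cf},p_1)=0$. The argument for Lemma~\ref{lem:kernel}(d) reduces this term to $\Pn B+o_p(n^{-1/2})$.

After integration by parts, the second term is
\[
\int A_1(r)\{\hat m_1(r)-m_1(r)\}\,dr-\int p_1(x)A_0(x)\{\hat m_0(x)-m_0(x)+\hat g(x)-g(x)\}\,dx .
\]
The weights are bounded and continuous except possibly at $r=c'$. Three applications of Lemma~\ref{lem:kernel}(d) give the outcome residuals in $\psi_{1i}$ and $\psi_{0i}$.

The third term is the integral of \eqref{eq:linear} against $\mu_x(dr)\,p_1(x)\,dx$. Let $\nu$ be $\delta_{c'}$ plus Lebesgue measure on $(c',\bar r]$. Then $\mu_x$ has a bounded $\nu$-density that is continuous in $x$. The terms in $e_0(r\mid x)$ and $e_0(c'\mid x)$ already have the form of Lemma~\ref{lem:kernel}(d), and they give the $\zeta_i$ terms in the first line of $\psi_{0i}$. In the other three terms substitute $v=s(x)$, which turns $p_1(x)\,dx$ into $p^*(v)\,dv$. Lemma~\ref{lem:kernel}(d) then gives the $\zeta_i$ term of $\psi_{1i}$ and the second line of $\psi_{0i}$. Its continuity condition holds in all five cases, because the thresholds are continuous in the baseline and the conditional law of $R_{i1}$ has no atom in $[c,\infty)$.

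This proves the expansion. The variables $\psi_{zi}$ are bounded, have mean zero, and are i.i.d.\ within each of two independent groups. The central limit theorem completes the proof.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:ci}}
\begin{proof}
The $G$ estimates are independent, and Theorem~\ref{thm:clt} applies to each. Their errors, multiplied by $\sqrt{n/G}$, converge jointly to independent $\mathcal N(0,V)$ variables. The claim follows from the continuous mapping theorem.
\end{proof}

\end{document}
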